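\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\overline{\mathcal{H}}}
\newcommand{\bS}{\overline{\Sigma}}
\newcommand{\bT}{\overline{\Theta}}
\newcommand{\Lip}{\mathcal{F}_{\mathrm{Lip}}}
\newcommand{\Rel}{\mathcal{F}_{\mathrm{ReLU}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rd}{\mathrm{round}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Hashed Graph Neural Tangent Kernel:\\
Tight Exponents for Kernel Learning of Lipschitz\\
Mean-Aggregation GNNs of Fixed Depth and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
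\maketitle

\begin{abstract}
Graph kernels are trained by convex optimization, while graph neural networks (GNNs) learn their own features. The Graph Neural Tangent Kernel (GNTK) was proposed as a kernel that keeps the power of GNNs. We determine how many samples it needs to match a GNN to accuracy $\eps$, and how many the best graph kernel needs. We consider graphs of arbitrary size and degree with at most $w+1$ node labels, and GNNs with mean aggregation, a fixed number $L\ge3$ of blocks, a fixed number $w$ of channels, and arbitrary $1$-Lipschitz updates. In the worst case over targets and distributions, the GNTK needs $\exp(\widetilde\Theta(1/\eps))$ samples, even for one channel and two labels. The best graph kernel needs $\exp(\widetilde\Theta(\eps^{-w/(w+1)}))$. Neither power of $\eps$ depends on the depth. The smaller one is attained by a GNTK that also receives the colors of a coarse, randomly hashed color refinement, and no statistical query algorithm improves on it for agnostic learning. For ReLU GNNs of unbounded width with $\ell_1$-bounded weights, again at fixed depth $L\ge 3$ and with a fixed label set, the GNTK also has exponent exactly one and another kernel has a smaller exponent.
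\end{abstract}

\section{Introduction}
\label{sec:intro}
A graph kernel (GK), such as the Weisfeiler-Lehman subtree kernel \citep{wl}, fixes its features before seeing the data. This makes training convex and the analysis tractable. A graph neural network (GNN) adapts its features to the target, and pays for this with a non-convex training problem.

\citet{du} asked whether one model can have the advantages of both. Their proposal, the Graph Neural Tangent Kernel (GNTK), is the kernel of an infinitely wide GNN. Building on \citet{arora}, they proved that a GNTK with one aggregation step learns certain power series of the aggregated inputs. That theorem does not reach the claim that motivates the kernel, namely that it can stand in for a multi-layer GNN. The later bounds of \citet{xu} treat several layers, but train each module separately with its own supervision. The universal approximation theorems of \citet{boker} hold across graph sizes, but do not bound a kernel norm. So how much data does the GNTK need to do what a GNN does, and can another graph kernel do it with less?

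For fully-connected networks, upper bounds of this kind come from replacing activations by polynomials \citep{zhang,gkkt}. For norm-bounded ReLU networks with $L$ nonlinear layers they have the form $\exp(O(\eps^{-L}))$ \citep{gkkt,gk}. \citet{chandra} obtain $\exp(\widetilde O(1/\eps))$ when the first layer has bounded width, so that the network depends on a few linear forms of its input. A GNN has no such bottleneck. Even with two node labels and one channel, its second block sees a whole distribution of real numbers, and its third sees a distribution of distributions. In the other direction, \citet{zweig} separate kernels from adaptive networks on sets, and \citet{kiani} prove correlational query lower bounds for shallow GNNs. We know of no matching upper and lower bounds for kernel learning of multi-layer GNNs.

This paper gives such bounds for mean aggregation, fixed depth and a fixed set of node labels. The size and the degrees of the graphs are unrestricted, and so is their distribution.

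\paragraph{Our Contributions.}
First, we show that the GNTK learns two classes of GNNs end to end from $\exp(\widetilde O(1/\eps))$ samples. One class has $w$ channels and arbitrary Lipschitz updates, and the other has ReLU layers of any width with $\ell_1$-bounded weights. Second, we show that with at least three blocks this bound is tight. The lower bound uses two labels, graphs of size $\poly(1/\eps)$, and a target with $O(\log(1/\eps))$ neurons. Third, we introduce the \emph{hashed GNTK}, which learns the first class from $\exp(\widetilde O(\eps^{-w/(w+1)}))$ samples. With at least three blocks, no graph kernel has a smaller exponent, and neither does any agnostic statistical query algorithm. Finally, we show that the GNTK is not optimal for the second class either. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Target class & GNTK & Best graph kernel\\
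\midrule
Lipschitz updates, $w$ channels, at most $w+1$ labels & $\widetilde\Theta(1/\eps)$ & $\widetilde\Theta(\eps^{-w/(w+1)})$\\
ReLU, any width, $\ell_1$-bounded weights & $\widetilde\Theta(1/\eps)$ & $\widetilde O(\eps^{-1+\beta})$\\
\bottomrule
\end{tabular}
\caption{\textbf{Logarithm of the worst-case sample size.} Aggregation is by the mean, the depth $L\ge3$ and the label set are fixed, and $\beta=(2L+1)^{-L}$. Tildes hide powers of $\log(1/\eps)$.}
\label{tab}
\end{table}

Several of our tools have precedents. Reading kernel norms off a power series follows \citet{dfs} and \citet{arora}. Telescoping over levels of accuracy is the idea of multilevel Monte Carlo \citep{giles}. \citet{sun} use it to estimate repeatedly nested expectations with $\widetilde O(1/\eps)$ quantum queries, and Lemma~\ref{lem:multi} without hints is a counterpart for kernel norms. Averaging a graph kernel over random discretizations appears in \citet{morris}. The lower bound for all kernels combines a new embedding of parities with the usual dimension argument (see \citealp{kamath}) and query argument \citep{kearns,blum}. Reducing a kernel lower bound to polynomial approximation in one variable is in the spirit of \citet{dls}.

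Section~\ref{sec:pre} defines the two classes, Section~\ref{sec:kernel} defines the kernels, and Section~\ref{sec:theory} states the theorems. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:pre}
A graph $G=(V,E)$ is finite, simple and undirected. Each node $u$ has a label in $\{0,\dots,d-1\}$, where $d\ge2$, and $x(u)\in\R^d$ is its one-hot encoding. Let $\Omega$ be the set of all pairs $(G,u)$ with $u\in V$. We write $g(u)$ for the value of a function $g$ on $\Omega$ at $(G,u)$. The norm $\|g\|_\infty$ is the supremum over $\Omega$ and over coordinates.

\paragraph{BLOCK Operation.}
A block averages over the closed neighborhood,
\[
(Pg)(u)=\frac{1}{|\mathcal N(u)|+1}\sum_{v\in\mathcal N(u)\cup\{u\}}g(v),
\]
and then applies an update: $h^{(\ell)}=\phi_\ell(Ph^{(\ell-1)})$ for $\ell=1,\dots,L$. This is the choice $c_u=1/(|\mathcal N(u)|+1)$ of \citet{du}.

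\paragraph{READOUT Operation.}
The output is the mean over all nodes of a scalar feature of the last block. We do not use jumping knowledge. A sum readout differs from ours only by the known factor $|V|$.

\paragraph{Two Classes of GNNs.}
The class $\Lip$ has a parameter $w$, and whenever it is mentioned we assume $d\le w+1$. A node with label $a$ starts from $h^{(0)}=e_a\in\R^w$, where $e_0=0$ and $e_1,\dots,e_w$ is the standard basis. Each $\phi_\ell:[-1,1]^w\to[-1,1]^w$ is an arbitrary map that is $1$-Lipschitz in the maximum norm. The output is the mean of the first coordinate of $h^{(L)}$. Thus $w$ limits the size of the messages, but not the size of a perceptron inside a block.

The class $\Rel$ has no limit on width. With $\sigma(y)=\max\{0,y\}$, its members are
\[
h^{(0)}=x,\qquad h^{(\ell)}=\sigma\big(W_\ell Ph^{(\ell-1)}+b_\ell\big),\qquad f(G)=\frac1{|V|}\sum_{u\in V}a^\top h^{(L)}(u),
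\]
where $a$ and every row of $(W_\ell,b_\ell)$ have $\ell_1$-norm at most $1$. Any other constant bound on these norms only rescales $\eps$.

Throughout, $d,L,w$ and the GNTK parameter $R$ below are fixed. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\poly(\cdot)$, depend only on them. We assume that $\eps$ is smaller than such a constant.

\section{Kernel Formulas}
\label{sec:kernel}

\subsection{Intuition of the Formulas}
The function space of the GNTK contains good approximations to polynomials of aggregated features, at a norm exponential in the degree. Approximating a Lipschitz function to accuracy $\eps$ takes degree about $1/\eps$. If its argument is already known to within $\delta$, degree $\delta/\eps$ is enough.

We therefore give each block a \emph{hint}, which is a guess of its aggregated input to within $\delta$. A GNN in $\Lip$ is described at resolution $\delta$ by tables with $O(\delta^{-w})$ entries. Random tables are correct with probability $\exp(-\widetilde O(\delta^{-w}))$, and correct tables give good hints at every node of every graph. A kernel that averages over all tables then represents the GNN with norm $\exp(\widetilde O(\delta^{-w}+\delta/\eps))$. The best choice is $\delta=\eps^{1/(w+1)}$. The main task in the proof is to keep the degrees from multiplying across blocks.

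\subsection{Formulas for the GNTK and the Hashed GNTK}
\paragraph{GNTK.}
We restate the recursion of \citet{du} with $R\ge1$ ReLU layers per block. Let
\[
\kappa(\rho)=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)}{\pi}
=\frac1\pi+\frac\rho2+\frac1\pi\sum_{j\ge0}\frac{\binom{2j}{j}4^{-j}}{(2j+1)(2j+2)}\rho^{2j+2}.
\]
Write $\kappa_i$ for the $i$-fold composition of $\kappa$, and set $\theta_R=\sum_{i=1}^R\kappa_i\prod_{j=i}^{R-1}(\kappa'\circ\kappa_j)$. For a kernel $K$ on $\Omega$, let $PKP^\top$ be the result of applying $P$ in both arguments. Start from $\Sigma^{(0)}(u,u')=\Theta^{(0)}(u,u')=x(u)^\top x(u')$, and put
\begin{equation}\label{eq:agg}
\bS^{(\ell)}=P\Sigma^{(\ell-1)}P^\top,\qquad \bT^{(\ell)}=P\Theta^{(\ell-1)}P^\top .
\end{equation}
With $s(u)=\bS^{(\ell)}(u,u)^{1/2}$ and $\rho=\bS^{(\ell)}(u,u')/(s(u)s(u'))$, put
\begin{equation}\label{eq:nonlin}
\begin{aligned}
\Sigma^{(\ell)}(u,u')&=s(u)s(u')\,\kappa_R(\rho),\\
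\Theta^{(\ell)}(u,u')&=\bT^{(\ell)}(u,u')\,\kappa_R'(\rho)+s(u)s(u')\,\theta_R(\rho).
\end{aligned}
\end{equation}
The GNTK is $\Theta(G,G')=\frac{1}{|V||V'|}\sum_{u\in V,\,u'\in V'}\Theta^{(L)}(u,u')$.

\paragraph{Hashed GNTK.}
For an integer $m\ge0$, let $\delta=2^{-m}/L$ and $\Gamma=(\delta\mathbb Z\cap[-1,1])^w$. Let $\rd$ map each point of $[-1,1]^w$ to a nearest point of $\Gamma$. A tuple $\tau=(\tau_1,\dots,\tau_L)$ of tables $\tau_\ell:\Gamma\to\Gamma$ defines a coarse color refinement, with colors $\gamma^{(\ell)}$ and hints $\eta^{(\ell)}$:
\[
\gamma^{(0)}=h^{(0)},\qquad \eta^{(\ell)}=\rd(P\gamma^{(\ell-1)}),\qquad \gamma^{(\ell)}=\tau_\ell(\eta^{(\ell)}).
\]
Define $\Theta_\tau$ like the GNTK, but add $\one[\eta^{(\ell)}(u)=\eta^{(\ell)}(u')]$ to both right-hand sides of \eqref{eq:agg}. This amounts to appending the one-hot encoding of the hint to the aggregated features. The hashed GNTK is
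\[
\Theta^{\#}_m(G,G')=\E_\tau\,\Theta_\tau(G,G'),
\]
where $\tau$ is uniform over all tuples of tables. It does not depend on the target or on the data.

\section{Theoretical Analysis}
\label{sec:theory}
Let $K$ be a graph kernel with $K(G,G)\le C$ for all $G$. We say that $K$ \emph{$\eps$-represents} a class $\mathcal F$ \emph{with norm $B$} if every $f\in\mathcal F$ has an approximant $g$ in the reproducing kernel Hilbert space (RKHS) of $K$ with $\|g\|_K\le B$ and $|f(G)-g(G)|\le\eps$ for all graphs $G$. The following standard consequence of Rademacher bounds turns this into a learning guarantee.

\begin{thm}[\citealp{bm}]\label{thm:gen}
Let $B\ge1$, and draw $N$ independent samples from any distribution of pairs $(G,y)$ with $|y|\le1$. Let $\hat g$ minimize the empirical squared loss subject to $\|g\|_K\le B$. With probability at least $1-p$,
\[
\E(\hat g(G)-y)^2\le\inf_{\|g\|_K\le B}\E(g(G)-y)^2+O\big(B^2\sqrt{\log(2/p)/N}\big).
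\]
\end{thm}

If $K$ $\eps$-represents $\mathcal F$ with norm $B$, then $O(B^4\eps^{-4}\log(2/p))$ samples therefore give $\|\hat g-y\|_2\le\inf_{f\in\mathcal F}\|f-y\|_2+2\eps$. We call this \emph{agnostic learning with excess error $2\eps$}. The problem is convex, and $\hat g$ can be taken in the span of the functions $K(G_i,\cdot)$.

Our lower bounds apply to that whole span. We say that $K$ \emph{fails on $(f,\cD)$ with $N$ samples} if, with probability at least $1/2$ over independent $G_1,\dots,G_N\sim\cD$,
\[
\Big\|f-\sum_{i=1}^N\alpha_iK(G_i,\cdot)\Big\|_{L^2(\cD)}>\eps\qquad\text{for every }\alpha\in\R^N .
\]
This rules out kernel regression with any loss, any amount of regularization and any stopping time.

The first two theorems determine the exponent of the GNTK.

\begin{thm}\label{thm:up}
The GNTK $\eps$-represents both $\Lip$ and $\Rel$ with norm $\exp\big(C\eps^{-1}\log^L(1/\eps)\big)$.
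\end{thm}

\begin{thm}\label{thm:low}
Let $L\ge3$. For every small $\eps$ there are a GNN $f\in\Rel$ with $O(\log(1/\eps))$ neurons, and a distribution $\cD$ on graphs with two labels and $\poly(1/\eps)$ nodes, such that the GNTK fails on $(f,\cD)$ with any
\[
N\le\exp\big(\eps^{-1}/\log^C(1/\eps)\big)
\]
samples. The same $f$ belongs to $\Lip$, where it uses a single channel.
\end{thm}

The next two theorems determine the exponent of the best kernel for $\Lip$.

\begin{thm}\label{thm:hash}
Let $m=\lfloor\log_2(1/\eps)/(w+1)\rfloor$. The hashed GNTK $\Theta^\#_m$ $\eps$-represents $\Lip$ with norm
\[
B=\exp\big(C\eps^{-w/(w+1)}\log^L(1/\eps)\big).
\]
One value $\Theta^\#_m(G,G')$ can be computed with $B\cdot\poly(|V|+|V'|)$ operations on real numbers.
\end{thm}

A statistical query algorithm sees the data distribution only by asking for expectations of $[-1,1]$-valued functions of $(G,y)$, which it receives up to an additive tolerance.

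\begin{thm}\label{thm:all}
Let $L\ge3$ and $N_0=\exp(c\,\eps^{-w/(w+1)})$. There is a distribution $\cD$ on graphs with two labels and $\poly(1/\eps)$ nodes with the following properties.
\begin{enumerate}
\item For every graph kernel $K$ and every $N\le N_0$, there is $f\in\Lip$ such that $K$ fails on $(f,\cD)$ with $N$ samples.
\item Suppose a statistical query algorithm agnostically learns $\Lip$ with excess error $\eps$, with probability $2/3$, whenever $G\sim\cD$. Then it makes at least $N_0$ queries or uses a tolerance of at most $1/N_0$.
\end{enumerate}
\end{thm}

For one channel, the GNTK thus needs $\exp(\widetilde\Theta(1/\eps))$ samples, and the best kernel needs $\exp(\widetilde\Theta(1/\sqrt\eps))$. Theorems~\ref{thm:hash} and~\ref{thm:all} also say what feature learning can gain on $\Lip$. It can save samples. By \eqref{eq:hint} below, the class has a uniform $\eps$-net of size $\exp(\widetilde O(\eps^{-w}))$, so exhaustive search learns it from $\poly(1/\eps)$ samples. But within the statistical query model it cannot improve the exponent in the running time of the hashed GNTK.

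One might expect the GNTK to be optimal at least for very wide ReLU networks, since it is their limit. For $L\ge3$, Theorem~\ref{thm:low} and the following theorem show that it is not.

\begin{thm}\label{thm:relu}
Let $\beta=(2L+1)^{-L}$. There is a graph kernel that, for every small $\eps$, $\eps$-represents $\Rel$ with norm $\exp\big(C\eps^{-1+\beta}\log^L(1/\eps)\big)$.
\end{thm}

We do not know the best exponent for $\Rel$. We also make no claim about sum aggregation, or about depth that grows with $1/\eps$.

\appendix
\section{Missing Proofs}
\label{sec:proofs}
We prove the three upper bounds first, and then the two lower bounds.

\subsection{Approximation Within One Block}
Write $K\succeq K'$ if $K-K'$ is positive semidefinite. If $K\succeq\lambda K'$, then $\|g\|_K\le\lambda^{-1/2}\|g\|_{K'}$.

The power series $\kappa_R$, $\kappa_R'$ and $\theta_R$ have nonnegative coefficients, which sum to $1$, $1$ and $R$. So they are bounded and holomorphic on the open unit disc. The series $\theta_R-\kappa_R$ and $\kappa_R-2^{1-R}\kappa$ also have nonnegative coefficients. Hence $\Theta^{(\ell)}\succeq\Sigma^{(\ell)}$. Since $\binom{2j}{j}4^{-j}\ge1/(2j+1)$, we also have
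\begin{equation}\label{eq:coef}
\Sigma^{(\ell)}\succeq c\,k^{-3}\,s(u)s(u')\rho^k\qquad\text{for $k=1$ and for even $k\ge2$}.
\end{equation}

Let $\cH_\ell$ and $\bH_\ell$ be the RKHSs of $\Sigma^{(\ell)}$ and $\bS^{(\ell)}$ on $\Omega$. The following facts hold for the GNTK and for each $\Theta_\tau$.
\begin{enumerate}
\item[(F1)] The map $P:\cH_{\ell-1}\to\bH_\ell$ does not increase norms. Neither does the readout, as a map from $\cH_L$ to the RKHS of the graph kernel. Both statements follow by averaging feature maps.
\item[(F2)] If $k=1$ or $k\ge2$ is even, and $g_1,\dots,g_k\in\bH_\ell$, then $\|s^{1-k}g_1\cdots g_k\|_{\cH_\ell}\le Ck^{3/2}\prod_i\|g_i\|_{\bH_\ell}$. Indeed, if $z(u)$ is a feature map of $\bS^{(\ell)}$, then $s^{1-k}z^{\otimes k}$ is a feature map of $s(u)s(u')\rho^k$, and \eqref{eq:coef} applies.
\item[(F3)] The constant function $1$ has norm at most $C$ in $\bH_\ell$. It has norm $\sqrt d$ in $\cH_0$, and we can alternate (F1) with (F2) for $k=1$. By the reproducing property, $s\ge c$. By induction, the diagonals of all the kernels are at most $C$, so $s\le C$.
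\end{enumerate}
For a polynomial $Q$, let $Q^{+}$ be obtained by taking the absolute value of each coefficient.

\begin{lem}\label{lem:poly}
Let $(\bH,\cH)=(\bH_\ell,\cH_\ell)$. Let $g_1,\dots,g_n\in\bH$ have norms at most $B_1,\dots,B_n$, let $Q$ have degree at most $k$, where $k\ge1$, and let $0<\zeta\le1/2$. Then some $g\in\cH$ satisfies
\[
|g-Q(g_1,\dots,g_n)|\le\zeta\,|Q(g_1,\dots,g_n)|\ \text{ on }\Omega,\qquad
\|g\|_{\cH}\le(2k)^{Ck}\zeta^{-C}Q^{+}(B_1,\dots,B_n).
\]
\end{lem}
\begin{proof}
We may assume that $k$ is even. By (F3) there are constants $C_1$ and $c_1$ such that $y=1-s^{-2}/C_1$ lies in $[0,1-c_1]$. We have $s^{k-1}=C_1^{-(k-1)/2}(1-y)^{-(k-1)/2}$. The binomial series of $(1-y)^{-(k-1)/2}$ has nonnegative coefficients, and its value at $1-c_1/2$ is at most $C^k$. Truncating it at degree $n_0$ thus causes a relative error of at most $C^k\big(\frac{1-c_1}{1-c_1/2}\big)^{n_0}$. So for some $n_0=O(k+\log(1/\zeta))$ with $n_0\ge k$, a sum $\sum_{i\le n_0}q_is^{-2i}$ with $\sum_i|q_i|\le C^{n_0}$ equals $s^{k-1}$ up to relative error $\zeta$.

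Set $g=\sum_iq_is^{1-k-2i}Q(g_1,\dots,g_n)$. In the $i$th term, pad each monomial of $Q$ with constant functions $1$ until it has $k+2i$ factors. By (F2) and (F3), that term has norm at most $|q_i|\,C^{k+2i}Q^{+}(B_1,\dots,B_n)$. Summing over $i$ gives the bound.
\end{proof}

We say that a function on $\Omega$ has \emph{cost at most $E\ge0$ at level $j$} in an RKHS if each of its coordinates is uniformly within $2^{-j}$ of an element of norm at most $e^E$. The next lemma is the main approximation step. Finer approximations of the input are more expensive, but they enter with proportionally smaller degree.

\begin{lem}\label{lem:multi}
Let $(\bH,\cH)$ be any pair of RKHSs on $\Omega$ for which the conclusion of Lemma~\ref{lem:poly} holds. Let $\phi:[-1,1]^w\to[-1,1]$ be $1$-Lipschitz, let $m\ge0$, and let $z,\eta:\Omega\to[-1,1]^w$. Assume that
\begin{enumerate}
\item $\|z-\eta\|_\infty\le2^{-m}$, the hint $\eta$ takes at most $2^{C(m+1)}$ values, and each indicator $\one[\eta=a]$ has norm at most $C$ in $\bH$;
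\item for each $i>m$, the function $z$ has cost at most $E(i)$ at level $i$ in $\bH$, where $E$ is nondecreasing.
\end{enumerate}
There is a constant integer $C_0\ge1$ such that, for all $j\ge m$ and with $J=j+C_0$, the cost of $\phi(z)$ at level $j$ in $\cH$ is at most
\[
C\sum_{i=m+1}^{J}2^{J-i}\big(J+E(i)\big).
\]
\end{lem}
\begin{proof}
\emph{Smoothing.} Extend $\phi$ to $\R^w$ by clipping each coordinate, and put $T=2^J$. Let $\omega$ be the probability density proportional to $(\sin(y/4)/y)^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Let $\psi$ be the convolution of $\phi$ with $\prod_{p=1}^wT\omega(Ty_p)$. Then $|\psi-\phi|\le C/T$, and $\psi$ and its first partial derivatives are bounded by $1$. Bernstein's inequality states that $\sup|g'|\le T\sup|g|$ for a bounded function $g$ with spectrum in $[-T,T]$. Applying it in each variable gives
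\begin{equation}\label{eq:bern}
\sup|\partial^\alpha\psi|\le T^{|\alpha|-1}\qquad(\alpha\ne0).
\end{equation}

\emph{Taylor expansion.} For each value $a$ of $\eta$, define $F_a(y_{m+1},\dots,y_J)=\psi(a+\sum_iy_i)$, where $y_i\in\R^w$. Put $k_i=18\cdot2^{J-i}$. Let $Q_a$ be the part of the Taylor series of $F_a$ at $0$ in which each scalar variable $y_{i,p}$ has degree less than $k_i$. If $\mathsf R_{i,p}$ is the operator that takes the Taylor remainder of order $k_i$ in $y_{i,p}$, then $Q_a=\prod_{i,p}(\mathrm{Id}-\mathsf R_{i,p})F_a$.

Suppose that $|y_{i,p}|\le3\cdot2^{-i}$ for all $i,p$, so that $T|y_{i,p}|\le k_i/6$. For a nonempty set $U$ of variables, the integral form of the remainder and \eqref{eq:bern} give
\[
\Big|\Big(\prod_{(i,p)\in U}\mathsf R_{i,p}\Big)F_a(y)\Big|
\le\frac1T\prod_{(i,p)\in U}\frac{(T|y_{i,p}|)^{k_i}}{k_i!}
\le\frac1T\prod_{(i,p)\in U}2^{-k_i}.
\]
Summing over $U$ yields $|Q_a(y)-F_a(y)|\le T^{-1}\prod_{i,p}(1+2^{-k_i})\le e^w/T$.

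\emph{Substitution.} Let $z_m=\eta$, and for $i>m$ let $z_i$ be the approximant of $z$ at level $i$. Put $y_i=z_i-z_{i-1}$. Then $\|y_i\|_\infty\le3\cdot2^{-i}$, and each coordinate of $y_i$ has norm at most $B_i=e^{E(i)+CJ}$ in $\bH$. Consider
\[
Q=\sum_a\one[\eta=a]\,Q_a(y_{m+1},\dots,y_J).
\]
It is uniformly within $e^w/T$ of $\psi(z_J)$, and so within $C/T$ of $\phi(z)$. As a polynomial in the indicators and the $y_{i,p}$, it has degree $k\le C2^{J-m}$. The coefficient of $y^\alpha$ in $Q_a$ is at most $T^{|\alpha|}/\alpha!$ in absolute value. Hence $Q^+$, evaluated at the norm bounds, is at most
\[
2^{CJ}\prod_{i,p}e\,(TB_i)^{k_i}.
\]
Apply Lemma~\ref{lem:poly} with $\zeta=1/T$. The total error is $O(1/T)$, which is at most $2^{-j}$ for a large enough $C_0$. The logarithm of the norm is at most $CJ2^{J-m}+C\sum_ik_i(J+E(i))$, as claimed.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:up} and~\ref{thm:hash}}
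\begin{proof}
Fix $f\in\Lip$. For the GNTK, take $m=0$ and the constant hints $\eta^{(\ell)}=0$. They satisfy the first assumption of Lemma~\ref{lem:multi} by (F3). For the hashed GNTK, work in the spaces of $\Theta_\tau$ with $\tau_\ell=\rd\circ\phi_\ell$. Each rounding adds an error of at most $\delta/2$, and neither $P$ nor $\phi_\ell$ increases errors. Thus
\begin{equation}\label{eq:hint}
\|\gamma^{(\ell)}-h^{(\ell)}\|_\infty\le\ell\delta,\qquad \|\eta^{(\ell)}-Ph^{(\ell-1)}\|_\infty\le L\delta=2^{-m}.
\end{equation}
The indicators of the hints have norm at most $1$ in $\bH_\ell$, so the first assumption holds here too.

In both cases, we claim that $h^{(\ell)}$ has cost $O(j^\ell2^{j-m})$ in $\cH_\ell$ at every level $j>m$. For $\ell=0$ the cost is $0$. If the claim holds for $\ell-1$, then by (F1) the same bound holds for $Ph^{(\ell-1)}$ in $\bH_\ell$. Lemma~\ref{lem:multi} bounds the cost of each coordinate of $h^{(\ell)}$ by
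\[
C\sum_{i=m+1}^J2^{J-i}\big(J+i^{\ell-1}2^{i-m}\big)=O(J^\ell2^{J-m}),
\]
which proves the claim. Take $j=\lceil\log_2(1/\eps)\rceil$ and apply the readout. We obtain a uniform $\eps$-approximant of $f$ with norm at most
\begin{equation}\label{eq:norm}
\exp\big(C2^{-m}\eps^{-1}\log^L(1/\eps)\big).
\end{equation}
For $m=0$ this is Theorem~\ref{thm:up} for $\Lip$.

For $f\in\Rel$, each pre-activation in block $\ell$ is a combination of $1$ and the coordinates of $Ph^{(\ell-1)}$, with coefficients of $\ell_1$-norm at most $1$. Such a combination takes values in $[-1,1]$, and its cost is at most the largest cost of its terms. The same induction therefore applies to each neuron, with $m=0$, scalar input and $\phi=\sigma$. This completes the proof of Theorem~\ref{thm:up}.

For Theorem~\ref{thm:hash}, the number of tuples $\tau$ is $Z=|\Gamma|^{L|\Gamma|}=\exp(O((m+1)2^{mw}))$. Since $\Theta^\#_m\succeq\Theta_\tau/Z$, passing to $\Theta^\#_m$ multiplies \eqref{eq:norm} by at most $\sqrt Z$. Both $2^{mw}$ and $2^{-m}/\eps$ are $O(\eps^{-w/(w+1)})$, which gives the stated norm. To evaluate the kernel, run the recursion once for each tuple.
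\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}
\begin{proof}
A network in $\Rel$ may have too many neurons to guess all of them at once. We give each neuron its own hint, drawn from a net.

\emph{Nets.} Let $U_0$ consist of $\pm1$ and the coordinates of $\pm x$. Put $Z_\ell=P\,\mathrm{conv}(U_{\ell-1})$ and $U_\ell=\{\pm1\}\cup\{\pm\sigma(z):z\in Z_\ell\}$. All pre-activations of block $\ell$ lie in $Z_\ell$. We claim that for any $g_1,\dots,g_n\in U_\ell$ and independent uniform signs $\xi_i$,
\begin{equation}\label{eq:rad}
\E\Big\|\sum_i\xi_ig_i\Big\|_\infty=O(\sqrt n).
\end{equation}
For $\ell=0$ the supremum is over $d$ labels, so the left side is at most $d\sqrt n$. For $\ell\ge1$, the constant functions contribute at most $\sqrt n$. For the others, the contraction inequality \citep[Theorem~4.12]{lt} gives $\E\|\sum_i\xi_i\sigma(z_i)\|_\infty\le2\,\E\|\sum_i\xi_iz_i\|_\infty$. The operator $P$ does not increase $\|\cdot\|_\infty$, and the last expectation is convex in each $z_i$. So the claim for $\ell-1$ bounds it.

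Given an element of $\mathrm{conv}(U_{\ell-1})$, sample $n$ of its terms independently according to their weights. By symmetrization and \eqref{eq:rad}, some such sample has an average within $O(1/\sqrt n)$ of that element. The uniform covering numbers therefore satisfy
\[
\log\mathsf N(Z_\ell,\delta)\le C\delta^{-2}\log\mathsf N(U_{\ell-1},\delta/2),\qquad \mathsf N(U_\ell,\delta)\le2\,\mathsf N(Z_\ell,\delta)+2 .
\]
Hence $\log\mathsf N(Z_\ell,\delta)=O(\delta^{-2L})$. Take a $2^{-m-1}$-net of $Z_\ell$ and round its values to $2^{-m}\mathbb Z\cap[-1,1]$. This gives a set $Y_{\ell,m}$ of $\exp(O(2^{2Lm}))$ hints, such that every $z\in Z_\ell$ is within $2^{-m}$ of one of them.

\emph{The kernel.} Let $K_0=\Sigma^{(0)}$, and define
\[
\overline K_{\ell,\eta}=PK_{\ell-1}P^\top+1+\one[\eta(u)=\eta(u')],\qquad
K_\ell=\sum_{m\ge1}\frac{2^{-m}}{|Y_{\ell,m}|}\sum_{\eta\in Y_{\ell,m}}\exp(\overline K_{\ell,\eta}),
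\]
where the exponential is entrywise. The graph kernel is the mean of $K_L$ over pairs of nodes. Its diagonal is bounded by a constant. A product of $k$ functions of norm at most $1$ for $\overline K_{\ell,\eta}$ has norm at most $\sqrt{k!}$ for $\exp(\overline K_{\ell,\eta})$. So this pair of spaces satisfies the conclusion of Lemma~\ref{lem:poly}. Passing from $\exp(\overline K_{\ell,\eta})$ to $K_\ell$ adds $O(2^{2Lm})$ to the cost when $\eta\in Y_{\ell,m}$.

Put $\beta_\ell=(2L+1)^{-\ell}$. We claim that each neuron of block $\ell$ has cost $O(j^\ell2^{(1-\beta_\ell)j})$ for $K_\ell$ at every level $j\ge1$. This holds for $\ell=0$. For the induction step, use Lemma~\ref{lem:multi} with $m=\lceil j/(2L+1)\rceil$ and a hint from $Y_{\ell,m}$. The cost is at most
\[
C2^{2Lm}+C\sum_{i=m+1}^J2^{J-i}\big(J+i^{\ell-1}2^{(1-\beta_{\ell-1})i}\big)
=O\big(2^{2Lm}+J^\ell2^{J-\beta_{\ell-1}m}\big)=O\big(j^\ell2^{(1-\beta_\ell)j}\big).
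\]
Take $j=\lceil\log_2(1/\eps)\rceil$, combine the neurons of block $L$ with the output weights, and apply the readout.
\end{proof}

\subsection{Graphs from Nested Distributions}
Both lower bounds use finite versions of iterated degree measures (see \citealp{boker}). The \emph{objects} of level $0$ are the labels $O_0=\{0,1\}$. For $1\le\ell\le L$, let $O_\ell$ be a finite family of probability distributions on $O_{\ell-1}$. A GNN acts on objects by $h^{(\ell)}(o)=\phi_\ell(\E_{o'\sim o}\,h^{(\ell-1)}(o'))$. To \emph{lift} an object is to replace it by the point mass at that object, one level higher.

\begin{lem}\label{lem:graph}
Suppose there are at most $M$ objects in all, and their probabilities are multiples of $1/b$. For every integer $n\ge M$ there is a graph with at most $Mbn^{3L}$ nodes, divided into one class per object, with the following properties.
\begin{enumerate}
\item The size of a class depends only on its level. A class of level $0$ carries its own label, and all other nodes carry label $0$. Edges join consecutive levels only. Nodes of one class have equally many neighbors in each class.
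\item In a class $o$ of level $\ell\ge1$, the class of a uniform member of the closed neighborhood has law within $O(M/n)$ of $o$ in total variation. All but an $O(M/n)$ fraction of the nodes have level $L$.
\item A node in a class $o'$ of level $L-1$ has $bn^2\sum_{o\in O_L}o(o')$ neighbors of level $L$. A node in a class $o$ of level $L$ has $bn\,o(o')$ neighbors in class $o'$.
\item The output of any $f\in\Lip$ on this graph is within $O(M/n)$ of the mean of $h^{(L)}_1(o)$ over $o\in O_L$.
\end{enumerate}
\end{lem}
\begin{proof}
Give each class of level $\ell$ exactly $bn^{2L+\ell}$ nodes. For $o\in O_\ell$ and $o'\in O_{\ell-1}$, split class $o$ into $n$ parts of the size of class $o'$. Join each part to class $o'$ by a regular bipartite graph of degree $b\,o(o')n^{2(L-\ell)+1}$. This degree is an integer no larger than the size of class $o'$, so a circulant graph will do. Properties 1 and 3 are immediate.

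A node of level $\ell\ge1$ has $bn^{2(L-\ell)+1}$ neighbors below it, distributed exactly according to its object. It has at most $Mbn^{2(L-\ell)}$ neighbors above it. Together with the class sizes, this gives property 2. Since the updates are bounded and $1$-Lipschitz, induction on $\ell$ shows that $h^{(\ell)}$ on a class $o$ of level $\ell$ is within $O(M/n)$ of $h^{(\ell)}(o)$. Property 4 follows.
\end{proof}

In each lower bound all graphs have the same number of nodes, so it does not matter whether the kernel uses a mean or a sum readout. For a bit string $\xi$ we write $\chi_S(\xi)=(-1)^{\sum_{i\in S}\xi_i}$.

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{proof}
Let $q$ be the largest even integer with $A:=1/(w^2q^{w+1})\ge4\eps$. Put $p=q^w/2$ and $\Delta=1/(w^2q)$. Then $p=\Theta(\eps^{-w/(w+1)})$ and $A=\Delta/(2p)$. Split $\{1,\dots,q\}^w$ into $p$ pairs $(a^{i,0},a^{i,1})$. We use the following objects.
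\begin{itemize}
\item At level $1$, for $0\le j\le w$, the object $o_j$ gives label $1$ probability $j/w$.
\item At level $2$, for $a\in\{1,\dots,q\}^w$, the object $\pi_a$ gives $o_j$ probability $a_j/(wq)$ for $j\ge1$, and gives the remaining mass to $o_0$.
\item At level $3$, for $\xi\in\{0,1\}^p$, the object $\mu_\xi$ is uniform on $\{\pi_{a^{i,\xi_i}}:1\le i\le p\}$.
\end{itemize}
For $S\subseteq\{1,\dots,p\}$, define $f_S$ by
\[
\phi_1\big(\tfrac jw\,e_1\big)=\tfrac1w\,e_j,\qquad
\phi_2\big(\Delta a^{i,t}\big)=t\,\one[i\in S]\,\Delta e_1,\qquad
\phi_3(2Ak\,e_1)=(-1)^kA\,e_1,
\]
where $t\in\{0,1\}$ and $0\le k\le p$, and let all later updates be the identity. Each of these maps is $1$-Lipschitz on the finite set where it is defined. Extending it coordinatewise and clipping gives a $1$-Lipschitz map of the cube into itself. The aggregated input at $\pi_a$ is $\Delta a$, and the aggregated input at $\mu_\xi$ is $2A\sum_{i\in S}\xi_i\,e_1$. Hence $h^{(3)}_1(\mu_\xi)=A\chi_S(\xi)$.

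Apply Lemma~\ref{lem:graph} to all objects of levels at most $2$, together with $\mu_\xi$ and its lifts. For a large enough $n=\poly(1/\eps)$, we obtain graphs $G_\xi$ of size $\poly(1/\eps)$ with
\begin{equation}\label{eq:par}
|f_S(G_\xi)-A\chi_S(\xi)|\le A/8\qquad\text{for all }S\text{ and }\xi.
\end{equation}
Let $\cD$ be the law of $G_\xi$ for uniform $\xi$.

For the first statement, let $\Pi$ be the orthogonal projection in $L^2(\{0,1\}^p)$ onto the span of the functions $\xi\mapsto K(G_i,G_\xi)$. The parities are an orthonormal basis, so $\sum_S\|\Pi\chi_S\|_2^2\le N$. The law of $\Pi$ does not depend on $S$, so some $S$ has $\E\|\Pi\chi_S\|_2^2\le N2^{-p}$. If $N\le2^{p-2}$, then $\|\Pi\chi_S\|_2^2\le1/2$ with probability at least $1/2$. By \eqref{eq:par}, the distance of $f_S$ from the span is then at least $A/\sqrt2-A/8>\eps$.

For the second statement, let $y=A\chi_S(\xi)$ for a uniformly random $S$. By \eqref{eq:par}, a successful learner outputs $g$ with $\|g-A\chi_S\|_2\le3A/8$, and one $g$ can satisfy this for at most one $S$. Answer each query by its expectation when $y=\pm A$ is a uniform sign independent of $\xi$. The error of this answer is the Fourier coefficient at $S$ of a function bounded by $1$. By Parseval's identity, it exceeds $2^{-p/4}$ for at most $2^{p/2}$ sets $S$. So if there are at most $2^{p/4}$ queries, each of tolerance at least $2^{-p/4}$, these answers are valid for all but $2^{3p/4}$ sets. The probability of success is then at most $(2^{3p/4}+1)2^{-p}<2/3$.
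\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
We hide a real parameter $t$ in a direction that a small GNN reads easily, but along which the features of the GNTK barely move. We also give each graph one of exponentially many irrelevant tags. Between graphs with different tags, the GNTK is holomorphic in $t$ on a large disc. On unseen tags, an accurate predictor would then have to be almost a polynomial of low degree in $t$, and such a polynomial cannot approximate $|t|$.

We need two lemmas. For a nonzero vector $z$, write $\hat z=z/\|z\|$.

\begin{lem}\label{lem:sep}
Suppose that $M$ elements of $\Omega$ have $\bS^{(\ell)}$-features $z_1,\dots,z_M$ at pairwise distance at least $\gamma\in(0,1]$. Then the vectors $\hat z_i$ are at pairwise distance at least $c\gamma$. Moreover, the Gram matrix of $\Sigma^{(\ell)}$ on these elements has smallest eigenvalue at least $c(\gamma^2/\log(2M))^3$.
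\end{lem}
\begin{proof}
By (F3) there is a vector $v_0$ of norm at most $C$ with $\langle v_0,z_i\rangle=1$ for all $i$. Thus $z_i=\hat z_i/\langle v_0,\hat z_i\rangle$, and the denominators are at least $c$. It follows that $\|z_i-z_j\|\le C\|\hat z_i-\hat z_j\|$. All kernel values are nonnegative, so $0\le\rho_{ij}\le1-c\gamma^2$ for $i\ne j$. For some even $k=O(\gamma^{-2}\log(2M))$, the matrix $(\rho_{ij}^k)$ has unit diagonal and off-diagonal row sums at most $1/2$. Now apply \eqref{eq:coef}.
\end{proof}

The second lemma is an explicit dual form of Bernstein's lower bound for the polynomial approximation of $|t|$.

\begin{lem}\label{lem:dual}
For every $k\ge1$ there is a signed measure $\nu$ on $\frac1{2k}\mathbb Z\cap[-1,1]$ that annihilates all polynomials of degree at most $2k+1$ and satisfies
\[
\sum_t|\nu(t)|\le4,\qquad \sum_t\nu(t)|t|\ge\frac1{6k},\qquad |\nu(t)|\ge2^{-Ck}\ \text{ on its support}.
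\]
\end{lem}
\begin{proof}
Take the divided difference on the $2k+3$ points $\pm\frac1{2k}$ and $\frac ik$ with $|i|\le k$. It annihilates the stated polynomials. After scaling, its weights are
\[
\nu\big(\tfrac ik\big)=\frac{(-1)^i\lambda_i}{4i^2-1},\qquad\text{where }\lambda_i=\binom{2k}{k+i}\Big/\binom{2k}{k},
\]
and a common value $\nu_0$ at $\pm\frac1{2k}$. The weights sum to zero, so $2\nu_0=1-2\sum_{i=1}^k(-1)^i\lambda_i/(4i^2-1)$. This is an alternating sum with decreasing terms, so $1\le2\nu_0\le5/3$. Since $\sum_{i\ge1}1/(4i^2-1)=1/2$ and $4^{-k}\le\lambda_i\le1$, the first and third bounds follow. Finally,
\[
2k\sum_t\nu(t)|t|=2\nu_0+2\sum_{i=1}^k\frac{(-1)^i\,2i\,\lambda_i}{4i^2-1}=1+2\sum_{i=1}^k\frac{(-1)^i\lambda_i}{2i+1}\ge\frac13.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $k$ be a large integer and $r=\lceil10\log_2k\rceil$.

\paragraph{Step 1: the graphs.}
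At level $1$, for $2\le j\le4r+1$, let $o_j$ give label $1$ probability $j/(4r+1)$. For $\xi\in\{0,1\}^{2r}$, take the uniform distribution on $\{o_{2i+\xi_i}:1\le i\le2r\}$ at level $2$, and lift it to level $L-1$. We identify the resulting object with $\xi$.

Fix a pool of $2k$ strings whose first $r$ bits are zero. A \emph{tag} is a subset $I$ of the pool of size $k$, and $I^c$ is its complement in the pool. For a nonempty $S\subseteq\{1,\dots,r\}$, to be chosen in Step 2, and for $t\in\frac1{2k}\mathbb Z\cap[-1,1]$, define the level-$L$ object
\[
\mu_{t,I}(\xi)=\frac{1+t\chi_S(\xi)}{2^{2r+1}}+\frac{\one[\xi\in I]}{2k}.
\]
Let $G_{t,I}$ be the graph of Lemma~\ref{lem:graph} with $O_L=\{\mu_{t,I},\mu_{-t,I^c}\}$. We take the same $M,b=\poly(k)$ for all $S,t,I$, with $M\ge4^r$, and we take $n=M^3$. The graphs have $\poly(k)$ nodes. We call the two classes of level $L$ the \emph{top classes}, and the others the \emph{lower classes}.

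By property 1 of Lemma~\ref{lem:graph}, all kernel features are constant on classes. A top node is at distance at least $L$ from every node with label $1$. Up to block $L-1$, its features are therefore those of an isolated node with label $0$. The sum $\mu_{t,I}+\mu_{-t,I^c}$ does not depend on $(S,t,I)$, so by property 3 neither does the number of top neighbors of a lower node. Induction over blocks now shows that \emph{the features of the lower classes, in all $L$ blocks, do not depend on $(S,t,I)$}.

\paragraph{Step 2: the hidden direction.}
Let $\Phi(\xi)$ and $\Psi(\xi)$ be the features of class $\xi$ for $\Sigma^{(L-1)}$ and $\Theta^{(L-1)}$. By Parseval's identity, $\sum_S\|\E_\xi\chi_S(\xi)\Psi(\xi)\|^2\le C$, where $\xi$ is uniform. Choose a nonempty $S\subseteq\{1,\dots,r\}$ with
\[
\|\E_\xi\chi_S(\xi)\Psi(\xi)\|\le C2^{-r/2}\le Ck^{-5}.
\]
The same bound holds for $\Phi$, because $\Theta^{(L-1)}\succeq\Sigma^{(L-1)}$. By property 3, the $\bS^{(L)}$-feature of the class $\mu_{t,I}$ is $\frac{bn}{bn+1}\sum_\xi\mu_{t,I}(\xi)\Phi(\xi)$ plus a fixed vector. So it has the form
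\begin{equation}\label{eq:aff}
z_{t,I}=z_{0,I}+tv,\qquad\|v\|\le Ck^{-5}.
\end{equation}
Its $\bT^{(L)}$-feature has the same form, with the same bound.

\paragraph{Step 3: the target.}
Consider scalar updates on $[-1,1]$ of the form
\[
\phi(y)=c_0+\sum_{i\ge1}c_i\,\sigma\big((y-y_i)/2\big),\qquad |y_i|\le1,\qquad\sum_{i\ge0}|c_i|\le1 .
\]
A GNN that starts from the indicator of label $1$ and uses such updates lies in $\Lip$ and uses one channel. It also lies in $\Rel$, with one neuron per term. Any continuous piecewise linear function with $O(r)$ pieces, and with values and slopes at most $\poly(r)$, has this form after division by $\poly(r)$.

We can therefore choose the updates as follows, with positive scales $A_1,A_2,A_3,A\ge1/\poly(r)$. The first update gives $o_{2i+a}$ the value $A_1a\,\one[i\in S]$ for $a\in\{0,1\}$. The second maps $A_1j/(2r)$ to $(-1)^jA_2$ for $0\le j\le r$. Blocks $3,\dots,L-1$, if there are any, multiply by a constant, so that $h^{(L-1)}(\xi)=A_3\chi_S(\xi)$. Since $\chi_S=1$ on the pool, the aggregated inputs of the two top objects are $A_3(1\pm t)/2$. The last update is a constant multiple of $|y-A_3/2|$. The resulting GNN $f$ has $O(r)$ neurons, and property 4 gives
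\begin{equation}\label{eq:target}
f(G_{t,I})=A|t|+O(M^{-2}).
\end{equation}

\paragraph{Step 4: different tags are separated.}
We claim that for $\ell\le L-1$, the Gram matrix of $\Sigma^{(\ell)}$ on the classes of level $\ell$ has smallest eigenvalue at least $1/\poly(r)$. For $\ell=0$ it is the identity. For $\ell\ge1$, two distinct objects of level $\ell$ differ by at least $1/(4r+1)$ in some probability. By property 2 and the claim for $\ell-1$, their $\bS^{(\ell)}$-features are at distance at least $1/\poly(r)-O(M^{-2})$. Lemma~\ref{lem:sep} proves the claim for $\ell$, since $\log M=O(r)$.

Distinct tags thus satisfy $\|z_{0,I}-z_{0,I'}\|\ge1/(k\,\poly(r))$. By Lemma~\ref{lem:sep}, the unit vectors $\hat z_{0,I}$ are at pairwise distance at least $10k^{-3/2}$ when $k$ is large. Call a tag $I$ \emph{bad} if $\hat z_{0,I}$ is within $4k^{-3/2}$ of the normalized $\bS^{(L)}$-feature of a lower class. Each lower class makes at most one tag bad. Let $\mathcal I$ be the set of tags $I$ that contain a fixed element of the pool, and for which neither $I$ nor $I^c$ is bad. For large $k$,
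\[
4^k\ge|\mathcal I|\ge\binom{2k-1}{k-1}-M\ge2^k .
\]
The tags $I$ and $I^c$, for $I\in\mathcal I$, are all distinct. By \eqref{eq:aff}, changing $t$ within $[-1,1]$ moves $\hat z_{t,I}$ by $O(k^{-5})$. Consider a top class of some $G_{t,I}$ with $I\in\mathcal I$. Its correlation in block $L$ with any lower class, and with any top class of these graphs that has a different tag, therefore satisfies
\begin{equation}\label{eq:rho}
0\le\rho\le1-k^{-3}.
\end{equation}

Let $\cD$ be the law of $G_{t,I}$, where $I$ is uniform on $\mathcal I$ and, independently, $t$ has probabilities proportional to $|\nu(t)|$ from Lemma~\ref{lem:dual}. Draw $N\le2^{k/4}$ samples $G_i=G_{t_i,I_i}$. With probability at least $1-2^{-k/2}$ the tags $I_i$ are distinct, and we assume this from now on. Let $g=\sum_i\alpha_i\Theta(G_i,\cdot)$ satisfy $\|g-f\|_{L^2(\cD)}\le1$. It remains to bound this error from below.

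\paragraph{Step 5: the coefficients are at most exponential.}
Each point in the support of $\cD$ has probability at least $2^{-Ck}$. Hence $|g(G_i)|\le2^{O(k)}$ for all $i$, and
\[
\|g\|_\Theta^2=\sum_i\alpha_ig(G_i)\le2^{O(k)}\|\alpha\|_\infty .
\]
Put $q=2k^5$. Let $\Xi(G)$ be the mean of $s(u)\hat z(u)^{\otimes q}$ over the nodes of $G$, where $z(u)$ is the $\bS^{(L)}$-feature. By \eqref{eq:coef}, $\|g\|_\Theta^2\ge cq^{-3}\|\sum_i\alpha_i\Xi(G_i)\|^2$. Choose $i$ with $|\alpha_i|=\|\alpha\|_\infty$, and take the inner product with the unit vector $\hat z_{t_i,I_i}^{\otimes q}$. The class $\mu_{t_i,I_i}$ contains at least a third of the nodes of $G_i$. By \eqref{eq:rho}, every other class of every sample has $\rho^q\le e^{-k^2}$. Thus
\[
\Big\|\sum_j\alpha_j\Xi(G_j)\Big\|\ge\big(c-CNe^{-k^2}\big)\|\alpha\|_\infty .
\]
Comparing the two bounds on $\|g\|_\Theta^2$ gives $\|\alpha\|_1\le N\|\alpha\|_\infty\le2^{O(k)}$.

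\paragraph{Step 6: the predictor is almost a polynomial on unseen tags.}
Fix $I\in\mathcal I\setminus\{I_1,\dots,I_N\}$. The value $\Theta(G_i,G_{t,I})$ is a convex combination of values of $\Theta^{(L)}$ on pairs of classes, with weights that do not depend on $t$. By Step 1, only the pairs whose second class is a top class depend on $t$. For such a pair, let $t$ be complex with $|t|\le k$ in \eqref{eq:aff}, and extend the inner products bilinearly. Then $s^2$, $\bS^{(L)}$ and $\bT^{(L)}$ are polynomials in $t$ that stay within $O(k^{-4})$ of their values at $0$. So $s$ and $\rho$ are holomorphic there, and by \eqref{eq:rho},
\[
|\rho|\le1-k^{-3}+O(k^{-4})<1 .
\]
By \eqref{eq:nonlin}, the map $t\mapsto\Theta(G_i,G_{t,I})$ extends to a holomorphic function bounded by $C$ on $|t|\le k$. Cauchy's estimates show that on $[-1,1]$ it is within $O(k^{-2k})$ of its Taylor polynomial of degree $2k+1$. Since $\nu$ annihilates that polynomial, Step 5 gives
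\[
\Big|\sum_t\nu(t)\,g(G_{t,I})\Big|\le2^{O(k)}k^{-2k}.
\]
On the other hand, \eqref{eq:target} and Lemma~\ref{lem:dual} give $\sum_t\nu(t)f(G_{t,I})\ge A/(6k)-O(M^{-2})$. Since $\sum_t|\nu(t)|\le4$, the conditional mean of $|g-f|$ given the tag $I$ is at least $A/(50k)$ for large $k$. At least half of the tags in $\mathcal I$ are unseen, so
\[
\|g-f\|_{L^2(\cD)}\ge\frac{A}{100k}\ge\frac{1}{k\,\poly(\log k)} .
\]
Choose $k=\lfloor\eps^{-1}/\log^{C'}(1/\eps)\rfloor$ for a large enough constant $C'$. Then the right side exceeds $\eps$. So the GNTK fails on $(f,\cD)$ for every $N\le2^{k/4}$, which proves the theorem.
\end{proof}

\end{document}
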